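# The Exact Worst-Case Loss of a Thresholded Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

ThetaBoost handles a false negative cost $\beta$ by moving the threshold of a boosted vote within the gap between the classes. We ask what each position of the threshold actually costs. Suppose the vote is at least $p$ on the positive and at most $q$ on the negative training examples. For $m$ examples and a finite base class $H$, the worst-case loss of a threshold $\theta$ is asymptotic to

$$\max\left\{\frac{\beta}{\mathrm{kl}(\theta\|p)},\ \frac{1}{\mathrm{kl}(\theta\|q)}\right\}\frac{\ln|H|\,\ln(m/\ln|H|)}{m},$$

where kl is the binary relative entropy. A random threshold replaces the maximum by the reciprocal of a Rényi divergence of order $1/(1+\beta)$, and in the worst case no threshold does better, even with hindsight. There are distributions on which every maximal margin vote attains these bounds. The case $\beta=1$ gives the exact constant in the classical minimum margin bound for boosting. We also show that $1/(1+\beta)$ is the critical weak learner error for AdaUBoost, the first stage of ThetaBoost.

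**Keywords:** Computational Learning Theory, boosting, large margin, unequal loss, imbalanced datasets, entropy projection

## 1 Introduction

Karakoulas and Shawe-Taylor [11] gave two rules for placing the threshold of a consistent classifier when a false negative costs $\beta$ times as much as a false positive. One makes the positive margin $\beta$ times the negative margin, and the other makes it $\beta^{1/3}$ times. Their ThetaBoost algorithm applies both rules to a boosted vote, and their experiment was too small to rank them. Later rules have come from minimising upper bounds [3, 4] or from Gaussian models [15]. We ask for the true worst-case loss of a vote as a function of its threshold.

The known margin bounds cannot answer this. Following Schapire et al. [17] and Breiman [2], the error of a vote with margin $\gamma$ is now known to be at most of order $\ln|H|\ln(\gamma^2m/\ln|H|)/(\gamma^2m)$ [14]; see [9] for base classes of finite VC dimension. Lower bounds match up to a constant factor, either for a specially chosen vote [7] or for an adversarial weak learner [10]. But moving the threshold can at most double a margin, so the gain is hidden in that constant.

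We determine the constant, and it is not a function of the two margins alone. The main step, Theorem 3.2, bounds the expected relative entropy by which a test example falls short of the training margin. Both classes and all sizes of shortfall share this one bound. Section 4 shows that it is attained, Section 5 returns to ThetaBoost, and Section 6 compares the rules.

## 2 Background to the Analysis

Let $H$ be a finite set of functions $X\to\{-1,1\}$ and let $P$ be a distribution on $X\times\{-1,1\}$. Identifying points that $H$ does not distinguish, we may take $X$ finite. The training set consists of $m$ independent examples from $P$. Throughout,

$$\beta\ge1,\qquad K\ge\max\{1,\ln|H|\},\qquad \Lambda=\ln(m/K),\qquad R=K\Lambda/m .$$

**Definition 2.1** *A distribution $\rho$ on $H$ defines the vote $f_\rho(x)=\rho\{h:h(x)=1\}$. For $z=(x,y)$, its correct share is $g_\rho(z)=\rho\{h:h(x)=y\}$. A vote $f$ has margins $(p,q)$ if $f\ge p$ on the positive and $f\le q$ on the negative training examples. The largest such $p$ is $p_f$, the smallest such $q$ is $q_f$, and $p_f-q_f$ is the gap. A maximal margin vote is one of largest gap.*

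**Definition 2.2** *Thresholding $f$ at $\theta$ has loss*

$$L^\beta(f,\theta)=\beta\,P\{y=1,\ f(x)\le\theta\}+P\{y=-1,\ f(x)>\theta\}.$$

Write $\mathrm{kl}(u\|a)=u\ln\frac ua+(1-u)\ln\frac{1-u}{1-a}$. Pinsker's inequality gives $\mathrm{kl}(u\|a)\ge2(u-a)^2$. For $u\ge0$ and $a<1$ we use the one-sided version

$$\kappa(u,a)=\begin{cases}\mathrm{kl}(u\|a)&u<a,\\ 0&u\ge a.\end{cases}$$

This is continuous, convex and nonincreasing in $u$, and nondecreasing in $a$. When positive it is at most $\ln\frac1{1-a}$.

We quote one result, in which Ent denotes Shannon entropy.

**Theorem 2.3** *[5] Let $\sigma$ be the element of largest entropy in a nonempty closed convex set $\mathcal V$ of distributions on $H$. Then $\mathrm{Ent}(\sigma)-\mathrm{Ent}(\sigma')\ge \mathrm{KL}(\sigma'\|\sigma)$ for all $\sigma'\in\mathcal V$.*

By the data processing inequality it follows that, for every example $z$,

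$$\mathrm{Ent}(\sigma)-\mathrm{Ent}(\sigma')\ge\mathrm{kl}\big(g_{\sigma'}(z)\,\|\,g_\sigma(z)\big).\tag{1}$$

All entropies lie in $[0,K]$.

## 3 Unequal Loss for Voting Classifiers

We start with a covering lemma. Its proof combines the entropy argument for totally corrective boosting [19] with Zhang's idea of deriving covers from mistake bounds [20]. For $\eta>0$ put

$$r=K/(2\eta^2),\qquad \ell(M)=K+r\ln(1+2M/K).$$

**Lemma 3.1** *Let examples $z_i$ and numbers $b_i$ be indexed by a finite set $C$. There is a family of at most $e^{\ell(|C|)}$ subsets of $C$ which, for every $\rho$, contains a set $G$ with*

$$\{i\in C:g_\rho(z_i)\le b_i-2\eta\}\subseteq G\subseteq\{i\in C:g_\rho(z_i)<b_i\}.$$

**Proof**: Consider the $2|C|$ linear constraints $g(z_i)\le b_i-2\eta$ and $g(z_i)\ge b_i$. For each feasible set of at most $r$ of them, take the solution $\sigma$ of largest entropy and put $\{i:g_\sigma(z_i)<b_i-\eta\}$ in the family. With $x=K/(K+2|C|)$, the family has at most $x^{-r}(1+x)^{2|C|}\le e^{\ell(|C|)}$ members.

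Given $\rho$, start with no constraints. While one of the two inclusions fails at some $i$, add the constraint at $i$ that $\rho$ satisfies. This moves $g_\sigma(z_i)$ by at least $\eta$, so by (1) the entropy falls by at least $2\eta^2$. The process therefore stops within $r$ steps. ∎

The lemma alone gives the right order of magnitude. To get the constant, we first confine the badly classified points to a small set described by a few of them, in the spirit of Kleitman and Winston [12]. We then apply the lemma inside that set, where its cost is of lower order.

**Theorem 3.2** *There is an absolute constant $c_0$ with the following property. Let $\Lambda\ge2$, let $J\ge2$ be an integer, and put $\eta=1/J$. For $p,q\in[0,1]$ define*

$$\psi_{+}(v)=\kappa(v+\eta,\ p-4\eta),\qquad \psi_{-}(v)=\kappa(1-v+\eta,\ 1-q-4\eta).$$

*With probability at least $1-\delta$, for all $p,q$ and every vote $f$ with margins $(p,q)$,*

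$$\mathbb E_{(x,y)\sim P}\,\psi_y(f(x))\le R+\frac{c_0\ln J}{m}\left(J^2K\ln(J\Lambda)+\ln\frac1\delta\right).\tag{2}$$

**Proof**: Round $p$ and $1-q$ down to multiples $b_+$ and $b_-$ of $\eta$. There are $(J+1)^2$ possible pairs, and we fix one. Let $v_\rho(z)$ be $g_\rho(z)$ rounded up to a multiple of $\eta$, and put

$$c_\rho(z)=\kappa(v_\rho(z),\ b_y-3\eta).$$

Then $\psi_y(f_\rho(x))\le c_\rho(z)\le\ln J$. If $c_\rho(z)>0$, then $v_\rho(z)\le b_y-4\eta$ and $c_\rho(z)\ge2\eta^2$. Set

$$A=\lceil\Lambda\rceil+1,\qquad n=(A+1)m,\qquad t_0=\ln\frac{4(J+1)^2}{\delta},\qquad \Lambda'=\ln\frac{nJ}{K}.$$

In Steps 1–3, the examples $z_1,\dots,z_n$ are fixed, $b_i=b_{y_i}$, and $I$ is a uniformly random set of $m$ indices. Call $\rho$ *admissible* if $g_\rho(z_i)\ge b_i$ for all $i\in I$, and let

$$B_\rho=\{i:g_\rho(z_i)\le b_i-2\eta\}.$$

A fixed set $G$ misses $I$ with probability at most $(1-|G|/n)^m\le e^{-|G|/(A+1)}$. For admissible $\rho$, the set supplied by Lemma 3.1 misses $I$. Hence for any fixed set $C$ of indices and any $t>0$, except with probability $e^{-t}$,

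$$|B_\rho\cap C|\le(A+1)\big(\ell(|C|)+t\big)\quad\text{for all admissible }\rho.\tag{3}$$

*Step 1: a convex set containing the admissible votes.* Apply (3) to the set of all indices with $t=t_0$. Except with probability $e^{-t_0}$, every admissible $\rho$ has $|B_\rho|\le s:=(A+1)(\ell(n)+t_0)$. It then belongs to

$$\mathcal V=\Big\{\sigma:\ \sum_{i=1}^n\big(b_i-2\eta-g_\sigma(z_i)\big)_+\le s\Big\}.$$

This set is closed and convex, and it does not depend on $I$.

*Step 2: small sets with short descriptions.* Consider the $nJ$ constraints $g(z_i)\le v$, with $v\in\{0,\eta,\dots,1-\eta\}$. For each set $F$ of them that is feasible within $\mathcal V$, let $\sigma_F\in\mathcal V$ be the solution of largest entropy, and put

$$C_F=\{i:g_{\sigma_F}(z_i)\le b_i-3\eta\}.$$

Since $\sigma_F\in\mathcal V$, we have $|C_F|\le Js$. Apply (3) to each $C_F$ with $t=t_0+K+|F|\Lambda'$. The failure probabilities sum to at most

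$$e^{-t_0-K}\Big(1+\frac K{nJ}\Big)^{nJ}\le e^{-t_0}.$$

Outside this event, with $Q=\ell(Js)+t_0+K$,

$$|B_\rho\cap C_F|\le(A+1)\big(|F|\Lambda'+Q\big)\quad\text{for all }F\text{ and all admissible }\rho.\tag{4}$$

*Step 3: the worst points first.* Assume the conclusions of Steps 1 and 2. Fix an admissible $\rho$ and write $c_i=c_\rho(z_i)$. Start with $F$ empty. While some $i\notin C_F$ has $c_i>0$, choose such an $i$ with $c_i$ largest, and add the constraint $g(z_i)\le v_\rho(z_i)$ to $F$.

The constraints remain feasible, because $\rho\in\mathcal V$ satisfies them. Before the addition $g_{\sigma_F}(z_i)>b_i-3\eta$, and afterwards $g_{\sigma_F}(z_i)\le v_\rho(z_i)$. By (1), the entropy falls by at least $c_i\ge 2\eta^2$. So the process stops, and the chosen values $d_1,\dots,d_T$ of $c_i$ satisfy $\sum_jd_j\le K$.

For $\lambda>0$, consider the first moment at which $C_F$ contains every $i$ with $c_i>\lambda$. All values chosen before then exceed $\lambda$, so $|F|\le|\{j:d_j>\lambda\}|$. Every $i$ with $c_i>\lambda$ also lies in $B_\rho$. Thus (4) gives

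$$|\{i:c_i>\lambda\}|\le(A+1)\big(\Lambda'\,|\{j:d_j>\lambda\}|+Q\big).$$

Integrate over $0<\lambda<\ln J$. Except with probability $2e^{-t_0}$, every admissible $\rho$ satisfies

$$\sum_{i=1}^nc_\rho(z_i)\le(A+1)W_0,\qquad W_0:=K\Lambda'+Q\ln J.\tag{5}$$

*Step 4: symmetrisation.* We use a long ghost sample, as in [6]. Suppose some $\rho$ has $g_\rho(z)\ge b_y$ on the training set and

$$W:=m\,\mathbb E\,c_\rho>W_1:=\frac{(A+1)W_0+A\ln J}{A-1}.$$

Fix this $\rho$ and draw $Am$ further examples. The sum of $c_\rho$ over them has mean $AW$ and variance at most $AW\ln J$. By Chebyshev's inequality, with probability at least $1/2$ the sum is at least

$$AW-\sqrt{2AW\ln J}\ \ge\ (A-1)W-A\ln J\ >\ (A+1)W_0 .$$

Then (5) fails for the combined sample. By exchangeability, the supposition has probability at most $4e^{-t_0}$. Summing over the pairs $(b_+,b_-)$ gives $\delta$.

It remains to estimate $W_1$. We have $A=O(\Lambda)$, $\Lambda'=\Lambda+O(\ln(J\Lambda))$ and $\ell(n)=O(r\Lambda)$, where $r=KJ^2/2$. Hence

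$$1+2Js/K=O\big(J^3\Lambda^2(1+t_0/r)\big),\qquad\text{and so}\qquad Q=O\big(r\ln(J\Lambda)+t_0\big).$$

Since $W_1\le(1+2/\Lambda)W_0+2\ln J$, inequality (2) follows. ∎

We can now bound the loss. For $0<q<\theta<p<1$ define

$$\Gamma(\theta)=\max\left\{\frac\beta{\mathrm{kl}(\theta\|p)},\frac1{\mathrm{kl}(\theta\|q)}\right\},\qquad D=\min_{v}\left\{\frac{\mathrm{kl}(v\|p)}\beta+\mathrm{kl}(v\|q)\right\}.$$

Let $\tau=1/(1+\beta)$ and $S=p^\tau q^{1-\tau}+(1-p)^\tau(1-q)^{1-\tau}$, and put $v^*=p^\tau q^{1-\tau}/S\in(q,p)$. Then

$$\tau\,\mathrm{kl}(v\|p)+(1-\tau)\,\mathrm{kl}(v\|q)=\mathrm{kl}(v\|v^*)-\ln S .$$

So the minimum is attained at $v^*$, and $D=-(\ln S)/(1-\tau)$. This is the Rényi divergence of order $\tau$ of Bernoulli$(p)$ from Bernoulli$(q)$.

**Corollary 3.3** *Fix $\beta,p,q,\theta$ and let $m/K\to\infty$. There is a random threshold $\Theta$, whose law depends only on $\beta,p,q,\Lambda$, such that with probability tending to one every vote $f$ with margins $(p,q)$ satisfies*

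$$L^\beta(f,\theta)\le\big(\Gamma(\theta)+o(1)\big)R,\qquad \mathbb E_\Theta\,L^\beta(f,\Theta)\le\big(1/D+o(1)\big)R.$$

*The convergence is uniform in $H$ and $P$.*

**Proof**: Take $J=\lceil\Lambda^{1/3}\rceil$ and $\delta=e^{-K\sqrt\Lambda}$. The right side of (2) is then $(1+o(1))R$. Also $\psi_+(v)\to\kappa(v,p)$ and $\psi_-(v)\to\kappa(1-v,1-q)$ uniformly on $[0,1]$.

The function $\psi_+$ is nonincreasing and $\psi_-$ is nondecreasing. So the loss on any example $(x,y)$ is at most

$$\max\{\beta/\psi_+(\theta),\ 1/\psi_-(\theta)\}\;\psi_y(f(x)).$$

Taking expectations proves the first bound.

For the second, let $D_\eta=\min_{0\le v\le1}\{\psi_+(v)/\beta+\psi_-(v)\}$, which tends to $D>0$. Since $\psi_-(0)=\psi_+(1)=0$, the function

$$\Phi(v)=\min\{1,\ \psi_-(v)/D_\eta\}\tag{6}$$

is a continuous distribution function on $[0,1]$. Let $\Theta$ have this law. A negative example with vote $v$ has expected loss $\Phi(v)\le\psi_-(v)/D_\eta$. A positive one has expected loss $\beta(1-\Phi(v))\le\psi_+(v)/D_\eta$, by the definition of $D_\eta$. Now apply (2). ∎

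The first term in $\Gamma$ increases with $\theta$ and the second decreases. So $\Gamma$ is minimised at the unique $\theta^*\in(q,p)$ with

$$\mathrm{kl}(\theta^*\|p)=\beta\,\mathrm{kl}(\theta^*\|q).\tag{7}$$

Because (2) holds for all $p,q$ at once, these values may be read from the training set. The $o(1)$ terms are uniform on compact subsets of $\{0<q<\theta<p<1\}$.

## 4 The Maximal Margin Vote

We now show that neither constant can be improved, even for the maximal margin vote. As in [1, 7], the logarithm comes from points that the sample happens to miss. The additional idea is to make all base functions correct equally often. A vote can then gain margin on the sample only by losing it on the missed points.

**Theorem 4.1** *Fix $0<q<p<1$, $v_+\in(0,p)$ and $v_-\in(q,1)$. Fix positive weights $w_++w_-=1$ and positive class probabilities $\pi_++\pi_-=1$. Suppose $K/\ln m\to\infty$ and $m/K\to\infty$. There are classes $H_m$ with $\ln|H_m|\le K$, and distributions $P_m$ with these class probabilities, for which the following holds with probability tending to one. For every vote $f$ whose gap is within $K/m$ of the largest possible,*

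1. *$p\le p_f\le p+o(1)$ and $q-o(1)\le q_f\le q$;*
2. *$f=v_++o(1)$ on a set of positive examples of probability $(w_+-o(1))R/\mathrm{kl}(v_+\|p)$;*
3. *$f=v_-+o(1)$ on a set of negative examples of probability $(w_--o(1))R/\mathrm{kl}(v_-\|q)$.*

**Proof**: Class $y$ will be uniform on a finite set $X_y$, the two sets being disjoint. We choose a list $H_y$ of $\lfloor e^{w_yK}\rfloor$ subsets of $X_y$. A base function is a pair in $H_+\times H_-$, and it is correct exactly on the union of its two sets.

The gap of a vote is the sum of its least correct shares on the two training classes, minus one. Each share depends on only one marginal of $\rho$, and the marginals can be chosen independently. So a vote as in the statement is within $K/m$ of optimal for each class separately.

We therefore treat one class and drop the subscript on $w$ and $\pi$. Put $(a,u)=(p,v_+)$ for the positive class and $(a,u)=(1-q,1-v_-)$ for the negative class. Then $0<u<a<1$. Let $k=wK/\mathrm{kl}(u\|a)$.

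*The distribution.* Let $n=|X_y|$ be the least integer with $\phi(n):=n(1-\pi/n)^m\ge k$. The function $\phi$ is increasing, and for fixed $c>0$,

$$\phi(\lceil c\pi m/\Lambda\rceil)=K\exp\big((1-1/c+o(1))\Lambda\big).$$

Hence $n\sim\pi m/\Lambda$, so that $k=o(n)$ and $n=o(m)$. Also $\phi(n)/\phi(n-1)=\exp(O(1/n+m/n^2))\to1$, which gives $\phi(n)\sim k$.

Let $U\subseteq X_y$ be the set of points missing from the sample. Its size has mean $\phi(n)$. Its variance is at most its mean, since the events of missing two different points are negatively correlated. So $|U|/k\to1$ in probability. Each point has probability $\pi/n\sim\Lambda/m$.

*The base functions.* Let $H_y$ consist of independent uniformly random subsets of size $N=\lceil an\rceil$, chosen independently of the sample. Every vote then satisfies

$$\sum_{x\in X_y}g_\rho(x,y)=N.\tag{8}$$

Fix $u'\in(u,a)$, condition on a sample with $|U|\sim k$, and let $j=\lceil u'|U|\rceil$. Since $|U|=o(n)$, a random $N$-subset meets $U$ in exactly $j$ points with probability

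$$\binom{|U|}{j}a^j(1-a)^{|U|-j}e^{o(k)}=\exp\big(-k\,\mathrm{kl}(u'\|a)+o(k)\big).$$

As $\mathrm{kl}(u'\|a)<\mathrm{kl}(u\|a)$, the expected number of such members of $H_y$ is $e^{\Omega(K)}$. Their number is binomial, so with probability tending to one it is at least $m^3$.

Each such member contains a given point outside $U$ with probability $b=(N-j)/(n-|U|)$. By Hoeffding's inequality, except with probability $ne^{-2m}$, their uniform vote has correct share at least $b-1/m$ at every point outside $U$.

*The average share on $U$.* Let $g$ be the correct share of any vote as in the statement. By the comparison just made and by (8), its minimum outside $U$ lies between

$$b-\frac{K+1}m\qquad\text{and}\qquad\frac N{n-|U|}.$$

Both numbers tend to $a$. The first is eventually at least $a$, because $b-a=\Omega(K/n)$ and $n=o(m)$. This proves assertion 1.

Using (8) again, the sum of $g$ over $U$ is at most $j+n(K+1)/m=j+o(k)$. Since $u'>u$ was arbitrary,

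$$\operatorname{avg}_U g\le u+o(1).\tag{9}$$

*The shares on $U$ are nearly equal.* Extend the members of $H_y$ arbitrarily to the other class, and impose no margin on that class. Apply Theorem 3.2 to these functions, with $wK$ in place of $K$, with $\delta=e^{-K}$ and with $J=\lceil\Lambda^{1/3}\rceil$. By assertion 1 it gives

$$\frac\pi n\sum_{x\in U}\kappa\big(g(x,y)+\eta,\ a-4\eta\big)\le(1+o(1))\frac{wK\Lambda}m .$$

Since $\eta\to0$, this implies

$$\operatorname{avg}_U\kappa(g,a)\le\kappa(u,a)+o(1).\tag{10}$$

Let $-\mu<0$ be the slope of $\kappa(\cdot,a)$ at $u$, and put

$$\Delta(t)=\kappa(t,a)-\kappa(u,a)+\mu(t-u).$$

The function $\kappa(\cdot,a)$ is convex, and strictly convex near $u$. So the continuous function $\Delta$ is nonnegative on $[0,1]$ and vanishes only at $u$. By (9) and (10), $\operatorname{avg}_U\Delta(g)=o(1)$. Hence $g=u+o(1)$ on all but $o(k)$ points of $U$. The points where this holds have total probability $(1-o(1))k\Lambda/m$, which proves assertions 2 and 3.

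All these estimates are uniform over the votes in question. For each fixed tolerance they hold with probability tending to one over the lists and the sample. They therefore also hold for some tolerance tending to zero, and Fubini's theorem lets us fix the lists. ∎

**Corollary 4.2** *Assume the growth conditions of Theorem 4.1, and fix $\beta$, $0<q<\theta<p<1$ and $\epsilon>0$. For each inequality below there are $H_m$ and $P_m$ such that, with probability tending to one, every maximal margin vote has margins $(p,q)$ and satisfies it:*

$$L^\beta(f,\theta)\ge(\Gamma(\theta)-\epsilon)R,\qquad\qquad \inf_{\theta'}L^\beta(f,\theta')\ge(1/D-\epsilon)R.$$

**Proof**: If the first term of $\Gamma(\theta)$ is the larger, take $v_+$ just below $\theta$ and $w_+$ close to one. Otherwise take $v_-$ just above $\theta$ and $w_-$ close to one. This gives the first inequality.

For the second, take

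$$v_\pm=v^*\mp\xi,\qquad w_+=\frac{\mathrm{kl}(v^*\|p)}{\beta D},\qquad w_-=\frac{\mathrm{kl}(v^*\|q)}{D}.$$

A threshold $\theta'\ge v^*$ misclassifies the set in assertion 2, and any other threshold misclassifies the set in assertion 3. For small $\xi>0$, either loss is at least $(1/D-\epsilon)R$. ∎

Corollaries 3.3 and 4.2 thus identify both constants. In particular, take $\beta=1$, $\theta=\frac12$ and $p=1-q=(1+\gamma)/2$. Under the same growth conditions, the worst error of a vote with ordinary margin $\gamma$ is

$$\frac{2+o(1)}{\ln\frac1{1-\gamma^2}}\cdot\frac{K\ln(m/K)}m .$$

Maximising the gap does not remove the logarithm. This contrasts with the homogeneous Euclidean maximal margin hyperplane, whose bound has no logarithm [8].

## 5 The ThetaBoost Algorithm

ThetaBoost obtains its vote from AdaUBoost [11]. Put $\beta_i=1/\beta$ for positive and $\beta_i=1$ for negative examples. The initial weights $D_1$ are constant on each class, in a prescribed ratio. In round $t$ the weak learner receives $D_t$ and returns $h_t$. The step $\alpha_t$ minimises

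$$Z_t(\alpha)=\sum_iD_t(i)\exp(-\alpha\beta_iy_ih_t(x_i)),$$

and the normalised summands form $D_{t+1}$. We stop if $h_t$ makes no error.

Nikolaou et al. [16] observe that several cost-sensitive boosters are inconsistent with gradient descent. Here the weak learner sees $D_t(i)$, while the gradient has weights $\beta_iD_t(i)$. This mismatch has a sharp consequence.

**Theorem 5.1** *Let $\beta>1$ and $0<\epsilon<1/2$. Suppose the weak learner has error at most $\epsilon$ on every weighting of the training set.*

1. *If $\epsilon<1/(1+\beta)$, put $\zeta=(1-\epsilon)/\beta-\epsilon>0$. AdaUBoost separates the training set once the number of rounds exceeds $2\zeta^{-2}\ln(1/\min_iD_1(i))$.*
2. *If $\epsilon>1/(1+\beta)$, there are a training set and a base class on which AdaUBoost labels every point negative after every round, although the weak learner always returns the unique function of least weighted error.*

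**Proof**: For the first part, $\sum_iD_t(i)\beta_iy_ih_t(x_i)\ge\zeta$. As in [18], use $e^{-\alpha x}\le\cosh\alpha-x\sinh\alpha$ for $|x|\le1$ to get $Z_t(\alpha_t)\le\sqrt{1-\zeta^2}$. After $T$ rounds,

$$\sum_iD_1(i)\exp\Big(-\beta_iy_i\sum_t\alpha_th_t(x_i)\Big)=\prod_tZ_t(\alpha_t)\le e^{-T\zeta^2/2}.$$

Once this is below $\min_iD_1(i)$, every example is correctly classified.

For the second part, choose a rational $\epsilon'\in(1/(1+\beta),\epsilon)$. Take class sizes divisible by its denominator, with so many negatives that the positives have initial weight below $1/(1+\beta)$. Let $H$ contain the two constants and all functions that err on exactly a fraction $\epsilon'$ of each class.

By averaging, every weighting admits a function of error at most $\epsilon'$. When the weights are constant on each class, every nonconstant function has error exactly $\epsilon'$. Hence $h_1\equiv-1$, and $\alpha_1>0$.

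The equation $Z_1'(\alpha_1)=0$ says that $D_2$ gives the positives $\beta$ times the total weight of the negatives. So $h_2\equiv1$, which has error $1/(1+\beta)<\epsilon'$. But then $Z_2'(0)=0$. Thus $\alpha_2=0$ and $D_3=D_2$, and this round repeats for ever. ∎

For $\beta=16$, even a guarantee of 94% accuracy is not enough. The analysis of Section 3 applies to any vote, so the costs can be left out of the boosting stage, as in Figure 1.

> 1. Obtain a vote $f$ with positive gap, by ordinary AdaBoost or by linear programming.
> 2. Set $p=p_f$ and $q=q_f$, moving them slightly inwards if $p=1$ or $q=0$.
> 3. Solve (7) for $\theta$, or draw $\theta$ from (6).
> 4. Predict positive exactly when $f(x)>\theta$.

Figure 1: ThetaBoost with the optimal thresholds.

## 6 Comparison of the Thresholds

Suppose the gap is narrow and centred at $v_0\in(0,1)$. Within it, $\mathrm{kl}(u\|a)\sim(u-a)^2/(2v_0(1-v_0))$. In units of $2v_0(1-v_0)R/(p-q)^2$, a threshold with margin ratio $\lambda=(p-\theta)/(\theta-q)$ then has worst-case loss $(1+\lambda)^2\max\{\beta/\lambda^2,1\}$.

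| Rule | Ratio $\lambda$ | Worst-case loss | $\beta=16$ |
|---|---|---|---|
| Formula (1) of [11] | $\beta$ | $(1+\beta)^2$ | 289 |
| Midpoint | $1$ | $4\beta$ | 64 |
| Formula (2) of [11] | $\beta^{1/3}$ | $\beta^{1/3}(1+\beta^{1/3})^2$ | 31.2 |
| Equation (7) | $\beta^{1/2}$ | $(1+\sqrt\beta)^2$ | 25 |
| Random, or best in hindsight | | $1+\beta$ | 17 |

Table 1: Calculated worst-case loss in the limit of a narrow gap.

In this limit the linear rule is worse than the midpoint for every $\beta>1$. The cube root rule minimises the sum of the two separate worst cases. By Theorem 3.2 these cannot occur together, which is why the square root does better.

For wider gaps no fixed ratio is optimal. As $p\to1$ with $q$ fixed, (7) gives $\theta^*\to1$ for every $\beta$, so the threshold moves towards the expensive class. The margin can also misjudge the size of the loss. If few base functions ever vote positive, say $p=2q$ with $q$ small and $\beta$ fixed, then $\Gamma(\theta^*)$ is of order $1/q$, whereas margin bounds give $1/q^2$.

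## 7 Discussion

We have found the asymptotic worst-case loss of every threshold in the gap of a separating vote. The best fixed threshold balances two relative entropies, and the best achievable constant is the reciprocal of a Rényi divergence.

The results have four limits.

- The remainder in (2) decays only logarithmically relative to $R$. Table 1 is therefore a worst-case asymptotic comparison, and we report no experiments.
- The matching lower bound assumes $\ln m\ll K\ll m$.
- The upper bound covers every vote, including that of AdaUBoost. The lower bound covers votes of nearly maximal gap, which AdaUBoost need not reach.
- Optimality is among thresholds of such a vote. Learners that combine several votes can avoid the logarithm [13].

Exact constants for base classes of finite VC dimension, and for votes with training errors, remain to be found.
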